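# Cross-validating the whole kernel: optimality over symmetric log-concave kernels holds exactly up to dimension five

Claude

*Autonomous unpublished manuscript*

**Abstract.** We let least squares cross-validation choose the shape of the kernel as well as the window, by minimising over all symmetric log-concave densities on $\mathbb R^d$. For $d\le5$ the resulting estimator asymptotically attains the smallest integrated square error available in this class. This holds for every square-integrable density, at a polynomial rate which does not depend on the density. It also holds over any subfamily of a larger class of nonnegative kernels, and so contains the theorem of Hall (1983). For $d\ge6$, optimality over the log-concave class fails at every square-integrable density with square-integrable second derivatives. The loss is at least a constant factor when $d=6$, and a power of the sample size when $d\ge7$. Optimality is restored in all dimensions if the contours of the kernel are required to be ellipsoids.

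## 1. Introduction

Least squares cross-validation, due to Rudemo (1982) and Bowman (1984), is normally used to choose the window of a density estimator whose kernel has been fixed in advance. The criterion itself makes no such distinction. Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$. Absorb the window into the kernel $K$, and put $f_n(x\mid K)=n^{-1}\sum_jK(x-X_j)$. The criterion is

$$\beta_n(K)=\int f_n^2(x\mid K)\,dx-\frac{2}{n(n-1)}\sum_{i\ne j}K(X_i-X_j),$$

and its purpose is to minimise the integrated square error $I(K)=\int\{f_n(x\mid K)-f(x)\}^2dx$. We write $M(K)=E\{I(K)\}$.

Hall (1983) proved that this purpose is achieved asymptotically when $d=1$, the kernel is fixed and smooth, the window is of order $n^{-1/5}$, and $f$ is twice differentiable and satisfies a tail condition. Stone (1984) allowed one unrestricted window per coordinate in any dimension, assuming only that $f$ and its marginals are bounded. Nolan and Pollard (1987) treated the problem by $U$-process methods, and Hall and Marron (1987) found the second-order behaviour for smooth $f$. In all this work the kernel is fixed.

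Lerasle, Magalhães and Reynaud-Bouret (2016) obtained oracle inequalities with leading constant tending to one for selection from a finite list of kernels, with $f$ bounded. The closest work to ours is that of Dalelane (2005). For bounded densities on the line, she proved an exact oracle inequality for cross-validation over an infinite-dimensional class, the band-limited kernels with unimodal Fourier transform. Stone and Dalelane admit kernels taking negative values. We, like Hall, do not.

Here we minimise $\beta_n$ over the class $\mathcal L$ of all symmetric log-concave densities. It contains the normal, uniform, triangular, Epanechnikov and biweight kernels, their products, and all nonsingular linear images of these. No restriction is placed on scale, orientation, profile or contours. Let $\hat K$ be the selected kernel. We prove that

$$I(\hat K)\Big/\inf_{K\in\mathcal L}I(K)\to1\quad\text{almost surely}\tag{1.1}$$

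for every square-integrable $f$ if $d\le5$. If $d\ge6$, then (1.1) fails, even in probability, whenever $f$ and its second derivatives are square integrable. To our knowledge both statements are new, the first even when $d=1$ and $f$ is smooth.

The threshold has a simple heuristic explanation. A window of width $h$ contains about $N=n^2h^d$ of the differences $X_i-X_j$, and each contributes about $1/N$ to $\beta_n$. The variance of the estimator is about $n/N$. In high dimensions a convex contour can be fitted to the data so as to enclose about $N^{(d-1)/(d+1)}$ more differences than its volume warrants. This is harmless if the excess is $o(n)$, which at $h=n^{-1/(d+4)}$ means $d<6$.

The exponent $(d-1)/(d+1)$ is that of the discrepancy of independent points with respect to convex sets (Stute, 1977). Our lower bound adapts the empty-cap construction of Schmidt (1975) to the dependent differences $X_i-X_j$. Failures of minimum contrast estimators over large classes are known in other settings; see Birgé and Massart (1993) and, for convex bodies, Kur, Rakhlin and Guntuboyina (2020). Our upper bound shares with Dalelane's the idea of expanding the kernel in simple functions and bounding these separately. It also uses the commutativity of convolution, as Goldenshluger and Lepski (2011) do.

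## 2. Results

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mathbb R^d)$, and $|A|$ for the volume of a set $A$. We assume throughout that $\|f\|<\infty$.

Given $\Lambda\ge1$, let $\mathcal K=\mathcal K(\Lambda)$ be the class of kernels $K(x)=|\det H|^{-1}k(H^{-1}x)$, where $H$ is any nonsingular matrix and $k$ is any symmetric probability density satisfying

$$\int|u|^2k(u)\,du\le\Lambda,\qquad k(u)\equiv\int1_{A_s}(u)\,\nu(ds),\qquad\int(1+|A_s|)\,|\nu|(ds)\le\Lambda.\tag{2.1}$$

Here $\nu$ is a signed measure on the line, the $A_s$ are bounded convex sets with interior points, and $1_{A_s}(u)$ is jointly Borel. Let $\mathcal E$ be the subclass in which the $A_s$ may be taken to be open or closed ellipsoids.

The class $\mathcal L$, of which we take Borel versions, lies in $\mathcal K(\Lambda)$ for a $\Lambda$ depending only on $d$. Indeed, a log-concave density with zero mean and identity covariance has supremum and fourth moment bounded in terms of $d$ (Lovász and Vempala, 2007, Section 5). We may therefore take $A_s=\{k>s\}$, with $\nu$ Lebesgue measure on $(0,k(0))$. Each kernel admitted by Hall (1983) also satisfies (2.1), with $A_s=(-s,s)$ and $\nu=-dk$ on $(0,\infty)$, by his condition (2.8).

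Optimality will be reached in three steps, given by Theorems 1, 2 and 3. For a bounded Borel function $G$, put $G_{ij}=G(X_i-X_j)$ and

$$D(G)=\frac1{n(n-1)}\sum_{i\ne j}\{G_{ij}-E(G_{ij}\mid X_i)-E(G_{ij}\mid X_j)+EG_{ij}\}.$$

From now on,

$$h=n^{-1/(d+4)},\qquad\theta=\frac{d-1}{d+1},\qquad\kappa=\min\Big(\frac d4,\,1,\,\frac7{d+1}\Big),\qquad\varepsilon_n=h^\kappa(\log n)^3.$$

In Theorems 1–4 we take $n\ge n_0$. The positive constants $n_0$, $c$ and $C$ depend only on $d$ and $\Lambda$, and not on $f$.

**THEOREM 1.** *For every $d\ge1$ there are an event $\Omega_n$ of probability at least $1-n^{-2}$, and a random variable $c_n$ not depending on $K$, such that on $\Omega_n$,*

$$|\beta_n(K)-I(K)+2D(K)-c_n|\le C\varepsilon_nM(K)\quad\text{for all }K\in\mathcal K.$$

The leave-one-out form of the criterion, $\alpha_n$ in Hall's notation, exceeds $\beta_n$ by $(\|K\|^2-\|f_n\|^2)/(n-1)^2$. This is $O\{M(K)/n\}$, so all our results apply to $\alpha_n$ too.

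**THEOREM 2.** *For all $K\in\mathcal K$ we have $M(K)\ge c\|f\|^2h^4$ and, on $\Omega_n$,*

$$|I(K)-M(K)|\le C\varepsilon_nM(K).$$

These two results hold in every dimension, so only $D(K)$ can obstruct optimality.

**THEOREM 3.** *On $\Omega_n$, for all $K\in\mathcal K$,*

$$|D(K)|\le C(\log n)^3\big[\|f\|^{2\theta}\{M(K)/n\}^{1-\theta}+h^{d/2}M(K)\big].$$

*If $K\in\mathcal E$, the first term in brackets may be omitted.*

The lower bound in Theorem 2 shows that the first term in brackets is at most $Ch^{(12-2d)/(d+1)}M(K)$. The exponent is positive precisely when $d\le5$.

**THEOREM 4.** *Suppose that either*

*(i) $d\le5$, $\mathcal F\subset\mathcal K$ and $\gamma=\min\{d/4,(12-2d)/(d+1)\}$; or*

*(ii) $d$ is arbitrary, $\mathcal F\subset\mathcal E$ and $\gamma=\kappa$.*

*Then on $\Omega_n$, for any $\tau\ge0$, every $\hat K\in\mathcal F$ with $\beta_n(\hat K)\le\inf_{\mathcal F}\beta_n+\tau$ satisfies*

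$$I(\hat K)\le\{1+Ch^\gamma(\log n)^3\}\inf_{K\in\mathcal F}I(K)+2\tau.$$

To see this, combine Theorems 1–3 to get $|\beta_n-I-c_n|\le\delta I$ on $\mathcal F$, with $\delta=Ch^\gamma(\log n)^3$. Then $(1-\delta)I(\hat K)\le(1+\delta)I(K)+\tau$ for every $K\in\mathcal F$, and the theorem follows.

We call $\hat K$ *cross-validated* if the condition of Theorem 4 holds with $\tau=1/n$. Such kernels exist on $\Omega_n$ in every dimension, since Theorems 1–3 bound $\beta_n$ below. Our statements apply to every choice of $\hat K$. Since $1/n=o(h^4)$, the Borel–Cantelli lemma gives, under (i) or (ii),

$$I(\hat K)\big/\inf_{\mathcal F}I\to1\quad\text{and}\quad I(\hat K)\big/\inf_{\mathcal F}M\to1\quad\text{almost surely}.$$

The family $\mathcal F$ may depend on $n$. Taking it to consist of rescalings of one kernel on the line gives Hall's theorem, without his conditions on the smoothness and tails of $f$ or on the range of windows. Taking $\mathcal F=\mathcal L$ gives (1.1). For $d=1,\dots,5$, the factor $h^\gamma$ in (i) equals $n^{-1/20}$, $n^{-1/12}$, $n^{-3/28}$, $n^{-1/10}$ and $n^{-1/27}$. We do not claim that these exponents are sharp.

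Hall deduced from optimality that the selected window is asymptotic to the best one. In our setting the whole kernel converges. Let $\phi$ be the characteristic function of $f$, and assume that $f$ has square-integrable second derivatives, that is,

$$\int|t|^4|\phi(t)|^2dt<\infty.\tag{2.2}$$

For a symmetric density $k$ with covariance matrix $\Sigma$, define

$$W(k)=\|k\|^2+\Psi(\Sigma),\qquad\Psi(\Sigma)=\tfrac14(2\pi)^{-d}\int(t^T\Sigma t)^2|\phi(t)|^2dt.$$

We shall see that $W$ has a unique minimiser $k^*$, with value $W^*$, and that $k^*$ is an Epanechnikov (1969) kernel with ellipsoidal contours. Put $\hat k(u)=h^d\hat K(hu)$.

**COROLLARY.** *If $d\le5$, (2.2) holds and $\hat K$ is cross-validated in $\mathcal L$, then $\|\hat k-k^*\|\to0$ almost surely.*

Thus cross-validation finds both the Epanechnikov shape and the best window matrix. Our last result shows that the restriction $d\le5$ is exact.

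**THEOREM 5.** *Assume (2.2), and let $\hat K$ be cross-validated in $\mathcal L$. In every dimension, $\inf_{\mathcal L}I\sim W^*n^{-4/(d+4)}$ almost surely. Moreover, the following hold with probability tending to one, for positive constants $\eta,c,C$ depending on $f$.*

*(i) If $d=6$, then $I(\hat K)\ge(1+\eta)\inf_{\mathcal L}I$.*

*(ii) If $d\ge7$, then $c(\log n)^{-3(d+1)/2}\le n^{2/(d-1)}I(\hat K)\le C(\log n)^4$.*

Note that $2/(d-1)<4/(d+4)$ when $d\ge7$.

## 3. Proofs

Dilating the data multiplies $\beta_n$, $I$, $M$, $D$ and $\|f\|^2$ by a common factor, and preserves our classes of kernels. It changes the tolerance $1/n$ only by a constant factor, which is immaterial. We therefore assume $\|f\|=1$.

Put $L=\log n$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on $d$ and $\Lambda$. Let $P$ and $P_n$ be the true and empirical distributions, and let $\xi=P_n-P$. By the Cauchy–Schwarz inequality, for Borel sets $S$ and nonrandom $G$,

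$$P(x\pm S)\le|S|^{1/2},\qquad\operatorname{pr}(X_1-X_2\in S)\le|S|,\qquad E\{D(G)^2\}\lesssim n^{-2}\|G\|^2.\tag{3.1}$$

The functional $D$ is integration against a signed measure of total variation at most 4. It therefore commutes with mixtures and convolutions.

For $K\in\mathcal K$ with matrix $H$, put

$$N=n^2|\det H|,\qquad b_K=K*f-f,\qquad R=R(K)=\|b_K\|^2+\|K\|^2/n.$$

For $z\in\mathbb R^d$ put $b_z=\frac12\{f(\cdot+z)+f(\cdot-z)\}-f$, so that $b_K=\int b_zK(z)\,dz$.

Call a set *simple* if it is the intersection of an ellipsoid with at most $2d+2$ half-spaces, each of these being open or closed. The simple sets form an affine-invariant Vapnik–Chervonenkis class.

We need three lemmas, whose proofs follow those of Theorems 1–3.

**LEMMA 1.** *For $K\in\mathcal K$ we have $\|K\|^2/n\asymp n/N$, $R\gtrsim h^4$ and $\int\|b_z\|K(z)\,dz\lesssim\|b_K\|$.*

**LEMMA 2.** *There is an event $\Omega_n$ of probability at least $1-n^{-2}$ on which the following hold for all simple $S$, all Borel $E\subset S$ and all $z$. With $a=n^2|S|$,*

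$$n^2|D(1_S)|\lesssim L^2(a^{1/2}+1),\tag{3.2}$$

$$n^2|D(1_E)|\lesssim L^2(a+1),\tag{3.3}$$

$$n^2|\langle b_z,1_S*\xi\rangle|\lesssim L(\|b_z\|+n^{-1})(a^{3/4}+1).\tag{3.4}$$

**LEMMA 3.** *Let $A$ be a bounded convex set with interior points. There are subsets $A^0,A^1,\dots$ of $A$ with the following properties, where $A^{-1}=\emptyset$.*

*(a) $1_{A^j}-1_{A^{j-1}}$ is a sum of functions $\pm1_S$ with $S$ simple.*

*(b) $A\setminus A^j$ is covered by disjoint simple sets $S$.*

*In each case the sets $S$ number at most $C2^{j(d-1)}$ and have total volume at most $C4^{-j}|A|$.*

**PROOFS OF THEOREMS 1–3.** We work on $\Omega_n$. By Lemma 1, for $0\le q<1$,

$$N^{q-1}\lesssim(R/n)^{1-q}\lesssim Rh^{d+4-q(d+8)}.$$

In particular,

$$N^{-1}\lesssim Rh^{d+4},\qquad N^{-1/2}\lesssim Rh^{d/2},\qquad N^{\theta-1}\lesssim Rh^{(12-2d)/(d+1)}.\tag{3.5}$$

Also $0\le R-M(K)=\|K*f\|^2/n\le1/n\lesssim h^dR$. This gives the first claim of Theorem 2, and allows us to replace $M$ by $R$ throughout.

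Let $A$ be as in Lemma 3 and Borel, and put $a=n^2|A|$. By Hölder's inequality, the sets at level $j$ in either part of that lemma satisfy

$$\sum_S(n^2|S|)^q\lesssim a^q2^{j\{d-1-q(d+1)\}},\qquad0\le q\le1.\tag{3.6}$$

Hence (3.2) and (3.3) give, for every $J\ge0$,

$$n^2|D(1_{A^J})|\lesssim L^2\sum_{j\le J}\{a^{1/2}2^{j(d-3)/2}+2^{j(d-1)}\},\tag{3.7}$$

$$n^2|D(1_{A\setminus A^J})|\lesssim L^2\{a4^{-J}+2^{J(d-1)}\}.$$

The same bounds hold for all translates. If $a\le n^4$, choose $2^{J(d+1)}\asymp\max(a,1)$, so that $J\lesssim L$. If $a>n^4$, use $|D(1_A)|\le4$. In both cases

$$\sup_yn^2|D(1_{A+y})|\lesssim L^3\Phi(a),\qquad\text{where }\Phi(a)=a^\theta+a^{1/2}+1.\tag{3.8}$$

Apply this to $A=HA_s$ and integrate, using (2.1). We obtain

$$\sup_y|D\{K(\cdot-y)\}|\lesssim L^3\Phi(N)/N.\tag{3.9}$$

Since $N^{\theta-1}\lesssim(R/n)^{1-\theta}$, the main bound of Theorem 3 follows from (3.5). For $K\in\mathcal E$ we use (3.2) in place of (3.8), and the term $N^{\theta-1}$ does not arise.

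Next we show that for $K,K'\in\mathcal K$, with $R'=R(K')$,

$$|D(K*K)|\lesssim\varepsilon_nR,\qquad|\langle b_{K'},K*\xi\rangle|\lesssim\varepsilon_n(R+R').\tag{3.10}$$

Fix $s$, and put $A=HA_s$, $w=1+|A_s|$ and $v=|\det H|$, so that $a\le Nw$. Choose $2^J\asymp1/h$, and split

$$v^{-1}1_A=G+r,\qquad G=v^{-1}1_{A^J}.$$

By (2.1) it suffices to prove (3.10) with one factor $K$ replaced by $G+r$, and with an extra factor $w$ on the right.

From (3.7) and (3.5),

$$\sup_y|D\{G(\cdot-y)\}|\lesssim L^3wR(h^{d/2}+h^{3/2}+h^5)\lesssim\varepsilon_nwR.\tag{3.11}$$

This bounds $|D(G*K)|$. Lemma 3 gives $\int r\lesssim h^2w$, and so $\|r\|^2/n\lesssim h^2wR$. By (3.5),

$$h^2\Phi(N)/N\lesssim R(h^{14/(d+1)}+h^2)\lesssim Rh^{2\kappa}.\tag{3.12}$$

Therefore (3.9) gives $|D(r*K)|\lesssim L^3wRh^{2\kappa}$, and the first part of (3.10) follows.

For bounded integrable $g$, with $\check g(x)=g(-x)$, expansion of the square gives

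$$\|g*\xi\|^2=n^{-2}\sum_i\|g(\cdot-X_i)-g*f\|^2+(1-n^{-1})D(g*\check g).\tag{3.13}$$

By (3.8) and (3.11), $\sup_y|D\{r(\cdot-y)\}|\lesssim L^3w\{\Phi(N)/N+R\}$. Taking $g=r$ in (3.13) and using (3.12), we find $\|r*\xi\|^2\lesssim L^3w^2Rh^{2\kappa}$. Consequently

$$|\langle b_{K'},r*\xi\rangle|\lesssim\varepsilon_nw(RR')^{1/2}.$$

For the remaining term, (3.4), (3.6) and (3.5) give

$$\begin{aligned}|\langle b_z,G*\xi\rangle|&\lesssim L^2w(\|b_z\|+n^{-1})\{N^{-1/4}(1+h^{(7-d)/4})+N^{-1}h^{1-d}\}\\&\lesssim L^2w(\|b_z\|+n^{-1})\{R^{1/2}(h^{d/4}+h^{7/4})+Rh^5\}.\end{aligned}$$

Integrate against $K'(z)\,dz$. By Lemma 1 and the bound $\|b_z\|\le2$, the integral of $\|b_z\|+n^{-1}$ is at most a constant multiple of $\min(R'^{1/2},1)$. This completes the proof of (3.10).

Now

$$I(K)=\|b_K\|^2+2\langle b_K,K*\xi\rangle+\|K*\xi\|^2.$$

When $g=K$, the first term on the right of (3.13) differs from $\|K\|^2/n$ by at most $(2\|K\|+1)/n\lesssim h^{d/2}R$. So Theorem 2 follows from (3.10).

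Finally, the definition of $D$ gives the identity

$$\beta_n(K)-I(K)+2D(K)=-1-2\xi(K*f).$$

Choose a nonrandom $K_0\in\mathcal K$ with $R(K_0)\le2\inf_{\mathcal K}R$, and put $c_n=-1-2\xi(K_0*f)$. Since the kernels are symmetric and convolution is commutative,

$$\xi(K*f)-\xi(K_0*f)=\langle b_K,K_0*\xi\rangle-\langle b_{K_0},K*\xi\rangle.$$

Theorem 1 now follows from (3.10). ∎

**PROOF OF LEMMA 1.** By (2.1), $k\le\Lambda$, and $k$ gives mass at least $\frac12$ to the ball $|u|^2\le2\Lambda$. Hence $\|k\|\asymp1$, which is the first claim.

For $t\neq0$ and $0<\delta<1$, consider the part of this ball on which $1-\cos(t^Tu)\le\delta^2\min(1,|t|^2)$. It lies in $O(1+|t|)$ slabs of width $O\{\delta\min(1,|t|)/|t|\}$, and so has volume $O(\delta)$. For a small fixed $\delta$ its mass is at most $\frac14$. The characteristic function $\psi$ of $k$ therefore satisfies

$$1-\psi(t)\gtrsim\min(1,|t|^2).\tag{3.14}$$

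On the other hand, $1-\cos(t^THu)\le2(1+|u|^2)\min(1,|H^Tt|^2)$. Plancherel's theorem now gives $\|b_{Hu}\|\lesssim(1+|u|^2)\|b_K\|$, and the third claim follows.

For the second claim, split the integral $1=(2\pi)^{-d}\int|\phi|^2$ at $|H^Tt|=h$. Using $|\phi|\le1$ and (3.14), we get

$$1\lesssim h^d/|\det H|+h^{-4}\|b_K\|^2\lesssim h^{-4}R.\qquad∎$$

**PROOF OF LEMMA 2.** Every simple set is a pointwise limit of uniformly bounded simple sets with rational coefficients, and $z\mapsto b_z$ is continuous in $L^2$. The suprema below may therefore be computed over countable classes.

Let $p=C_0L$, with $C_0$ large, and let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Let $\zeta_i,\zeta_j'$ be independent random signs.

We first recall a standard maximal inequality. Suppose the functions of a class satisfy $|g|\le V$ and $Pg^2\le s^2$. Suppose also that the class contains a $(V/n)$-net of size at most $e^p$ in $L^2$ of any empirical measure. Then

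$$\Big\|\sup_g\Big|\sum_i\{g(X_i)-Pg\}\Big|\,\Big\|_p\lesssim s(np)^{1/2}+pV.\tag{3.15}$$

Indeed, let $T=\|\sup_g|\sum_i\zeta_ig(X_i)|\|_p$. Khintchine's inequality on the net gives $T\le V+e\,p^{1/2}\|\sup_g\sum_ig^2(X_i)\|_p^{1/2}$. Symmetrisation and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) bound the last norm by $ns^2+8VT$. Solving for $T$ and symmetrising proves (3.15). For nonnegative functions we may take $s^2=V\sup Pg$, and so

$$\Big\|\sup_g\sum_ig(X_i)\Big\|_p\lesssim n\sup_gPg+pV.\tag{3.16}$$

The indicators of simple sets have $\epsilon$-nets of size at most $(C/\epsilon)^C$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). By Jensen's inequality, so do the functions $x\mapsto\mu(x\pm S)$, for any fixed probability measure $\mu$. Sums of three such functions also have nets of polynomial size. We need only radii $\epsilon\ge n^{-3}$, so the net condition holds in each application below.

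Fix $\sigma\in[1/n,2n]$, and let suprema range over simple $S$ with $|S|<\sigma^2$. By (3.1) and (3.16),

$$\Big\|\sup_S\sum_iP(X_i\pm S)\Big\|_p\lesssim n\sigma^2+p\sigma.\tag{3.17}$$

Let $X_1',\dots,X_n'$ be an independent copy of the sample. Put $g_S(x)=\sum_j1_S(x-X_j')$ and $\Delta=1+\sup_{S,x}g_S(x)$. The sets $x-S$ are simple and have probability at most $\sigma$, so (3.16) gives $\|\Delta\|_p\lesssim n\sigma+p$.

Apply (3.16) to the functions $g_S$, conditionally on the copy, with $V=\Delta$. Since $Pg_S=\sum_jP(X_j'+S)$, we obtain from (3.17) that

$$\Big\|\sup_S\sum_{i,j}1_S(X_i-X_j')\Big\|_p\lesssim n(n\sigma^2+p\sigma)+p(n\sigma+p)\lesssim(n\sigma+p)^2.\tag{3.18}$$

The decoupling inequality (de la Peña and Giné, 1999, Theorem 3.1.1) allows us to replace $X_j$ by $X_j'$ in the $L^p$ norm of a $U$-process, at the cost of an absolute constant. Symmetrising in each sample then gives

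$$n^2\big\|\sup_S|D(1_S)|\big\|_p\lesssim\Big\|\sup_S\Big|\sum_{i\ne j}\zeta_i\zeta_j'1_S(X_i-X_j')\Big|\,\Big\|_p.$$

Given the two samples, the sets $S$ have at most $e^p$ traces on the differences, by Sauer's lemma. Two applications of Khintchine's inequality show that $\|\sum a_{ij}\zeta_i\zeta_j'\|_p\le p(\sum a_{ij}^2)^{1/2}$ for constants $a_{ij}$. Therefore, by (3.18),

$$n^2\big\|\sup_S|D(1_S)|\big\|_p\lesssim p(n\sigma+p).\tag{3.19}$$

Next fix $\rho\in[1/n,8]$, and restrict $z$ by $\|b_z\|<\rho$. We have $\langle b_z,1_S*\xi\rangle=\xi g$, where

$$g(y)=\int_Sb_z(y+x)\,dx=\tfrac12P(y+S+z)+\tfrac12P(y+S-z)-P(y+S).$$

Here $|g|\le\sigma\rho$ and $\|g\|\le\sigma^2\rho$. Hence $Pg^2\le\sigma\rho\|g\|\|f\|\le\sigma^3\rho^2$. Since $n\sigma\ge1$, (3.15) gives

$$n^2\big\|\sup_{S,z}|\xi g|\big\|_p\lesssim p\rho(n\sigma)^{3/2}.\tag{3.20}$$

Let $n\sigma$ and $n\rho$ run through powers of 2. Let $\Omega_n$ be the event that none of the $O(L^2)$ variables in (3.17), (3.19) and (3.20) exceeds $e$ times its $L^p$ norm. By Markov's inequality its complement has probability $O(L^2e^{-p})\le n^{-2}$.

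On $\Omega_n$, (3.2) and (3.4) hold whenever $|S|<n^2$. For $E\subset S$, each of the four terms defining $D(1_E)$ is dominated in absolute value by the corresponding term for $S$. The three centring terms for $S$ are bounded by (3.17) and (3.1), and the remaining term is bounded by these together with (3.2). This proves (3.3).

When $|S|\ge n^2$, all three claims follow from $|D(1_E)|\le4$ and $|\xi g|\le2|S|^{1/2}\|b_z\|$. ∎

**PROOF OF LEMMA 3.** We begin with a fact about convex functions. Let $u$ be convex and 1-Lipschitz on $\mathbb R^m$. Divide $[-1,1]^m$ into cubes $Q$ of side $2\rho$, where $\rho=2^{-j}$. Let $\ell_Q$ be an affine function supporting $u$ at the centre $x_Q$, and put $\omega_Q=\sup_Q(u-\ell_Q)$. Then

$$\sum_Q\omega_Q\lesssim2^{j(m-2)}.\tag{3.21}$$

To prove this, note that $u-\ell_Q$ is nonnegative and convex, and so is largest at a vertex. Thus

$$\omega_Q\le\sum_{y\in\{-1,1\}^m}\{u(x_Q+\rho y)+u(x_Q-\rho y)-2u(x_Q)\}.$$

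For fixed $y$, the centres lie on at most $m2^{j(m-1)}$ lines parallel to $y$. Along one line the segments from $x_Q-\rho y$ to $x_Q+\rho y$ do not overlap, and the slopes of successive chords are nondecreasing and bounded. The second differences on that line therefore sum to at most $2m^{1/2}\rho$. This proves (3.21).

If $d=1$ then $A$ is simple, and we take $A^j=A$. Let $d\ge2$. By John's theorem we may assume, after an affine map, that the closure of $A$ lies between the centred balls of radii 1 and $d$. Its gauge $u$ is convex and 1-Lipschitz, satisfies $u(x)\ge|x|/d$, and has $\{u<1\}\subset A\subset\{u\le1\}$.

Partition the surface of $[-1,1]^d$ into $(d-1)$-dimensional cubes $Q$ of side $2^{1-j}$, assigning faces so that the partitions are nested. Apply (3.21) to $u$ on each facet, with $m=d-1$. On $Q$, the function $u_Q=\ell_Q+\omega_Q$ satisfies

$$1/d\le u\le u_Q\le u+\omega_Q.$$

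Extend $u_Q$ by homogeneity to the cone $C_Q=\{ry:r>0,\ y\in Q\}$. Both $u_Q$ and the maximum norm $|x|_\infty$ are linear on this cone. Define

$$A^j=\{0\}\cup\bigcup_Q\{x\in C_Q:u_Q(x)<1\}\subset A.$$

The part of $A\setminus A^j$ in $C_Q$ is contained in the simple set

$$S_Q=\{x\in C_Q:1\le u_Q(x)\le1+\omega_Q|x|_\infty,\ |x|_\infty\le d\}.$$

For each $y\in Q$, the values of $r$ with $ry\in S_Q$ lie in a subinterval of $(0,d]$ of length at most $d^2\omega_Q$. Hence $\sum|S_Q|\lesssim2^{-j(d-1)}\sum\omega_Q\lesssim4^{-j}$, which proves (b).

The set $A^0$ is a disjoint union of $2d+1$ simple sets. For $j\ge1$, both $A^j\setminus A^{j-1}$ and $A^{j-1}\setminus A^j$ meet each cone of level $j$ in a simple set. The total volume of these sets is at most $|A\setminus A^j|+|A\setminus A^{j-1}|\lesssim4^{-j}$. This proves (a). ∎

From here on we assume (2.2), and constants may depend on $f$. Write $g_h(x)=h^{-d}g(x/h)$ and $W_n(k)=h^{-4}R(k_h)$.

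**LEMMA 4.** *There is an Epanechnikov density $k^*\in\mathcal L$ such that $W(k)\ge W(k^*)+\|k-k^*\|^2$ for all symmetric densities $k$ with finite variance. Moreover $W_n\le W$, and for each $C$ we have $W_n-W\to0$ uniformly on $\{k\in\mathcal L:W_n(k)\le C\}$. In particular, $\inf_{\mathcal L}W_n\to W^*$.*

**PROOF.** The Epanechnikov density $k_\Sigma$ with covariance $\Sigma$ is the positive part of the quadratic

$$q(u)=c_d(\det\Sigma)^{-1/2}\{1-u^T\Sigma^{-1}u/(d+4)\}.$$

If $k$ has the same covariance, then $\int kk_\Sigma\ge\int kq=\int k_\Sigma q=\|k_\Sigma\|^2$. Hence $W(k)\ge W(k_\Sigma)$.

The quadratic form $\Psi$ is positive definite, because $\phi\ne0$ near the origin. So $W(k_\Sigma)=c_d'(\det\Sigma)^{-1/2}+\Psi(\Sigma)$ attains its minimum, at $k^*$ say. Along the segment from $k^*$ to $k$, the functional $W$ is a quadratic with nonnegative initial slope and leading coefficient at least $\|k-k^*\|^2$. This proves the first claim.

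Let $k$ have characteristic function $\psi$ and covariance $\Sigma$. Then $0\le1-\psi(ht)\le h^2t^T\Sigma t/2$, so $W_n\le W$. For $k\in\mathcal L$, (3.14) gives $1-\psi(ht)\gtrsim\min(1,h^2t^T\Sigma t)$, and therefore $W_n(k)\gtrsim\min\{h^{-4},(\operatorname{tr}\Sigma)^2\}$.

Thus for large $n$ a bound on $W_n(k)$ bounds $\Sigma$, and with it the fourth moment of $k$. Consequently

$$|h^{-2}\{1-\psi(ht)\}-t^T\Sigma t/2|\lesssim\min(|t|^2,h^2|t|^4).$$

Uniform convergence follows from (2.2) and dominated convergence. ∎

**PROOF OF THE COROLLARY.** Theorems 2 and 4 and Lemma 4 give $W_n(\hat k)\to W^*$ almost surely. By Lemma 4 again, $W(\hat k)\to W^*$, and so $\|\hat k-k^*\|\to0$. ∎

The failure of cross-validation comes from the following construction.

**LEMMA 5.** *Let $d\ge2$. Let $B=B_n$ be nonrandom closed ellipsoids centred at the origin, with diameter tending to zero and $N=n^2|B|\to\infty$. There is a random symmetric set $E\subset B\setminus\{1-o(1)\}B$ such that $B\setminus E$ is convex and, with probability tending to one,*

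$$-D(g1_E)\ge cN^\theta/n^2$$

*for all symmetric Borel $g$ with $1\le g\le2$ on $E$. Here $c>0$ depends only on $d$.*

**PROOF.** Regard $B$ as a linear image of the unit ball. A cap of angular radius $\rho$ has volume of order $\rho^{d+1}|B|$. Choose $\rho\asymp N^{-1/(d+1)}$ so that this volume equals $1/(4n^2)$. There are $m\asymp N^\theta$ antipodal pairs of such caps, all disjoint. Their union $T$ has volume $m/(2n^2)$. Let $E$ be the union of those pairs which contain no difference $X_i-X_j$. Then $B\setminus E$ is convex.

Put $F_n(z)=n^{-1}\sum_if(X_i-z)$ and $F=EF_n$. Since $Ef(X_1)=1$, the law of large numbers gives

$$E|F_n(z)-1|\le E|F_n(0)-1|+\|f(\cdot-z)-f\|\to0$$

uniformly in $z\in B$. Write $U(G)=\{n(n-1)\}^{-1}\sum_{i\ne j}G_{ij}$. Uniformly over symmetric $G$ with $|G|\le2\cdot1_T$, we therefore have

$$D(G)=U(G)-\int G\,(2F_n-F)=U(G)-\int G+o_p(|T|).\tag{3.22}$$

By (3.1), $D(1_T)=O_p(|T|^{1/2}/n)=o_p(|T|)$. So (3.22) shows that the number of pairs $i<j$ with $X_i-X_j\in T$ is $\{1+o_p(1)\}m/4$. With probability tending to one, at least half the pairs of caps are thus empty, and $|E|\ge|T|/2$. Since $U(g1_E)=0$, the lemma follows from (3.22). ∎

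**PROOF OF THEOREM 5.** The first statement follows from Theorem 2 and Lemma 4. By Theorems 1 and 2, on $\Omega_n$ and uniformly in $K\in\mathcal L$,

$$\beta_n(K)-c_n=\{1+o(1)\}R(K)-2D(K).\tag{3.23}$$

*The case $d\ge7$.* Put $t_n=n^{-2/(d-1)}$. In Lemma 5 take a ball $B$ with $N=\lambda n^{1/\theta}$, where $\lambda$ is a constant. Let $K_1\in\mathcal L$ be the uniform density on $B\setminus E$.

By (3.1), $D(1_B)=O_p(N^{1/2}/n^2)$, and $\theta>\frac12$. Hence, with probability tending to one,

$$D(K_1)\ge cN^{\theta-1}=c\lambda^{\theta-1}t_n.$$

Also $|B|^{4/d}=o(t_n)$ because $d>6$. So (2.2) gives

$$R(K_1)\le2n/N+O(|B|^{4/d})=\{2/\lambda+o(1)\}t_n.$$

For a large fixed $\lambda$, (3.23) now shows that $\beta_n(\hat K)-c_n\le-c't_n$, with $c'>0$.

Write $R(\hat K)=xt_n$. Applying (3.23) and Theorem 3 to $\hat K$, we obtain

$$x+1\lesssim L^3x^{2/(d+1)}.$$

Thus $L^{-3(d+1)/2}\lesssim x\lesssim L^{3/\theta}\le L^4$. Part (ii) follows from Theorem 2.

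*The case $d=6$.* Now $n=h^{-10}$ and $\theta=5/7$. Put $\mathcal D(g)=2h^{-4}D(g_h)$. By (3.23) and Lemma 4, on $\Omega_n$ and uniformly in $k\in\mathcal L$,

$$\{1-o(1)\}W_n(\hat k)-\mathcal D(\hat k)\le\{1+o(1)\}W(k)-\mathcal D(k).\tag{3.24}$$

We first show that for some $c_0>0$,

$$\mathcal D(\hat k)\ge c_0\quad\text{with probability tending to one}.\tag{3.25}$$

For small $\lambda>0$ let $B^\lambda=\{k^*\ge\lambda\}$, and apply Lemma 5 to $B=hB^\lambda$. Here $N\asymp h^{-14}$, uniformly in $\lambda$. Let $k_1\in\mathcal L$ be the restriction of $k^*$ to $B^\lambda\setminus h^{-1}E$, normalised to be a density.

The mass removed from $k^*$ is $O(\lambda^2)+o(1)$, and $k^*$ has bounded support. Hence $W(k_1)\le W^*+C\lambda^2+o(1)$. By (3.1), $\mathcal D(k^*1_{B^\lambda})=o_p(1)$. For large $n$ we have $\lambda\le k^*\le2\lambda$ on $h^{-1}E$, so Lemma 5 gives $\mathcal D(k_1)\ge c\lambda-o_p(1)$. The constants $c$ and $C$ do not depend on $\lambda$. Fix $\lambda$ so that $2c_0=c\lambda-C\lambda^2>0$. Then (3.25) follows from (3.24) with $k=k_1$, since $\inf W_n\to W^*$.

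It remains to show that for some $\eta>0$ and all large $n$, the inequalities

$$\mathcal D(\hat k)\ge c_0\quad\text{and}\quad I(\hat K)<(1+\eta)\inf_{\mathcal L}I$$

cannot both hold on $\Omega_n$. Suppose they do. Theorem 2 and Lemma 4 give $\|\hat k-k^*\|^2\le\eta W^*+o(1)$.

We use the following case of Proposition 2 of Cule and Samworth (2010). If log-concave densities converge in distribution to a continuous, compactly supported density, then they converge uniformly with weight $e^{|u|}$. Convergence in $L^2$ to a density implies convergence in distribution. Given a small $\delta>0$, we may therefore choose $\eta$ so that for large $n$,

$$\sup_ue^{|u|}|\hat k(u)-k^*(u)|\le\delta/8.\tag{3.26}$$

We treat the two parts of $\hat k=\min(\hat k,\delta)+(\hat k-\delta)_+$ separately.

For $0<s<\delta$, (3.26) shows that $A_s=\{\hat k>s\}$ contains a fixed ball and lies in a ball of radius $C\log(1/s)$. The uniform density $k_s$ on $A_s$ belongs to $\mathcal L$, and $W(k_s)\lesssim\log^4(1/s)$. By (3.24), $\mathcal D(k_s)\le\mathcal D(\hat k)+2W(k_s)$. Hence

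$$\mathcal D\{\min(\hat k,\delta)\}=\int_0^\delta|A_s|\,\mathcal D(k_s)\,ds\le w(\delta)\{\mathcal D(\hat k)+1\},\tag{3.27}$$

where $w(\delta)=C\int_0^\delta\log^{10}(1/s)\,ds\to0$ as $\delta\to0$.

Now fix $\delta$, and let constants depend on it. By (3.26), the convex function $-\log\hat k$ is bounded on $B^{\delta/4}$, so its subgradients on $B^{\delta/2}$ are bounded. Let $\tilde u$ be the supremum of its supporting affine functions at points of $B^{\delta/2}$. Then $\tilde u$ is convex, symmetric and Lipschitz, and it equals $-\log\hat k$ on $B^{\delta/2}$.

On the boundary of $B^{\delta/2}$ we have $\hat k<\delta<\hat k(0)$. By convexity along rays, both $\hat k$ and $e^{-\tilde u}$ are less than $\delta$ outside this set. Therefore

$$(\hat k-\delta)_+=\{(e^{-\tilde u}-\delta)_++\hat k(0)\tilde u\}-\hat k(0)\tilde u.$$

The function $t\mapsto(e^{-t}-\delta)_++\hat k(0)t$ is convex, nondecreasing and Lipschitz for $t\ge\tilde u(0)$. So $(\hat k-\delta)_+$ is a difference of two convex functions with bounded Lipschitz constants. Both are bounded on a fixed cube $Q_0$, outside which their difference vanishes.

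Let $u$ be either of these functions. Divide $Q_0$ dyadically, and let $u_j$ equal $\ell_Q$ on each cube $Q$ of level $j$, in the notation of (3.21). The function $u_0$ is affine and bounded. On a cube $Q$ with parent $Q'$, the function $u_j-u_{j-1}$ is affine and bounded by $\omega_Q+\omega_{Q'}$. It is thus a signed mixture, of total weight at most $2(\omega_Q+\omega_{Q'})$, of indicators of simple subsets of $Q$. Similarly, on a cube $Q$ of level $J$, the function $u-u_J$ is a mixture of indicators of Borel subsets of $Q$, with weight at most $\omega_Q$.

Put $N=n^2h^6=h^{-14}$, so that $n^2|hQ|\asymp N2^{-6j}$ at level $j$, and choose $2^{6J}\asymp N$. Then (3.2), (3.3) and (3.21) with $m=6$ give

$$|D\{(u1_{Q_0})_h\}|\lesssim\frac{L^2}N\Big\{\sum_{j\le J}2^{4j}(N^{1/2}2^{-3j}+1)+2^{4J}\Big\}\lesssim L^2N^{-1/3}=L^2h^{14/3}.$$

Hence $\mathcal D\{(\hat k-\delta)_+\}=o(1)$. Together with (3.27), this yields

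$$\mathcal D(\hat k)\le w(\delta)\{\mathcal D(\hat k)+1\}+o(1).$$

If $\delta$ was chosen so that $w(\delta)<c_0/(1+c_0)$, this contradicts $\mathcal D(\hat k)\ge c_0$ for large $n$. In view of (3.25), part (i) is proved. ∎
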